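# Stein's method for the bootstrap with a single transposition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the Gaussian approximation theorem of Holmes and Reinert for the bootstrap with exchangeable weights. Two weights are interchanged once, and the resulting covariance term is evaluated exactly. No variance estimate, martingale transform or second coupling is needed, and the bound obtained is smaller than the original one. We also recover and sharpen the bounds for the multinomial bootstrap and for the neighbourhood bootstrap on a dependency graph.

## 1. Overview

Given the sample, the bootstrap empirical measure is a linear function of a vector of random weights. The general theorem of Holmes and Reinert [6, Proposition 6.4] bounds its distance from a Gaussian random measure, for every sample size and all nonnegative exchangeable weights summing to that size. The purpose of this paper is to prove that theorem, constants included, by a simpler argument.

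Consistency of the bootstrap goes back to Bickel and Freedman [1] and Singh [11] for multinomial weights; for exchangeable weights see Præstgaard and Wellner [9]. Three earlier routes lead to explicit bounds of the kind considered here. Holmes and Reinert use an exchangeable pair, and most of their proof goes into controlling the fluctuations of its conditional covariance through mixed fourth moments. Meckes [8, Theorem 4] proceeds similarly. Chatterjee [3, Theorem 1.2] transforms the exchangeable variables into martingale differences, estimates their conditional variances, replaces them by Gaussian variables, and then corrects the covariance. Closest to this paper is Röllin [10, Theorem 3.3], who combines Gaussian interpolation with a one-sided transposition identity, and then handles the covariance term by a second coupling that permutes four random coordinates. His theorem yields a bound of essentially the same form as ours, with a larger constant on the third moment. Both [3] and [10] cover general smooth functions of the weights, which we do not attempt.

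We also use interpolation and the one-sided identity, and neither is new. The first is due to Slepian [12] and is implicit in Stein [13]. Chen and Röllin [4, Section 4.1] trace the second to Ho and Chen [5] and Bolthausen [2]. Our contribution is to observe that the bootstrap needs nothing more. Once the data are centred as well as the weights, the covariance term has the closed form (7) below. This one line replaces the fourth-moment calculations of [6, 8] and the second coupling of [10].

Section 2 sets up the notation. Section 3 proves the general theorem, using only Taylor's formula, Hölder's inequality and Gaussian integration by parts. It then treats multinomial weights, for which Lindeberg's classical argument [7] suffices. Section 4 shows that the neighbourhood bootstrap of [6] is an instance of the multinomial case.

## 2. Notation

The sample $x_1,\dots,x_n$, with $n\ge2$, is held fixed throughout. For a vector, $|a|$ is the largest absolute value of a coordinate. For matrices, $A:B=\sum_{p,q}A_{pq}B_{pq}$. For $f:\mathbb R^m\to\mathbb R$ put

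$$|f|_k=\sum_{p_1,\dots,p_k}\ \sup_x\big|\partial_{p_1}\cdots\partial_{p_k}f(x)\big|.$$

### 2.1. Exchangeable weights

Let $(w_1,\dots,w_n)$ be exchangeable, with $\sum_iw_i=n$ and $E|w_1|^3<\infty$. Put

$$u_i=w_i-1,\qquad c^2=Eu_1^2,\qquad V=\frac1n\sum_iu_i^2,\qquad \lambda_n=\big\{E(V-c^2)^2\big\}^{1/2}.$$

Since $\sum_iu_i=0$, exchangeability gives $Eu_iu_j=-c^2/(n-1)$ for $i\ne j$.

### 2.2. The bootstrap empirical measure

Let $\nu_1,\dots,\nu_n$ be fixed probability measures on $\mathbb R$, with average $\bar\nu$. The usual bootstrap has $\nu_i=\delta_{x_i}$; another choice is made in Section 4.1. With $N_1,\dots,N_n$ independent standard normal variables, independent of the weights, define

$$\xi_n=\frac1{\sqrt n}\sum_iu_i\nu_i,\qquad G=\frac c{\sqrt{n-1}}\sum_iN_i(\nu_i-\bar\nu).$$

Write $\langle\mu,\phi\rangle=\int\phi\,d\mu$. Then $G$ is a finite centred Gaussian random measure, and

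$$\operatorname{Cov}\big(\langle G,\phi\rangle,\langle G,\psi\rangle\big)=\frac{c^2}{n-1}\Big\{\sum_i\langle\nu_i,\phi\rangle\langle\nu_i,\psi\rangle-n\langle\bar\nu,\phi\rangle\langle\bar\nu,\psi\rangle\Big\}.\tag{1}$$

For $\nu_i=\delta_{x_i}$ this is the covariance (6.4) of [6], which already contains the factor $c^2$. Thus $G$ is the measure called $cG_{samp}$ in Proposition 6.4 there.

### 2.3. Test functions

Let $\mathcal F$ consist of the functions

$$H(\mu)=h\big(\langle\mu,\phi_1\rangle,\dots,\langle\mu,\phi_m\rangle\big),\qquad m\ge1,$$

where each $\phi_p$ is measurable with $\sup_{x,y}|\phi_p(x)-\phi_p(y)|\le1$, and $h\in C^3(\mathbb R^m)$ satisfies $|h|_1<\infty$, $|h|_2\le1$ and $|h|_3\le1$. This class contains the class (6.8) of [6]. (The oscillation of $\phi$ is printed there with a sum in place of the supremum; the literal reading only makes that class smaller.)

Fix $H\in\mathcal F$, and let $a_i\in\mathbb R^m$ have coordinates $\langle\nu_i-\bar\nu,\phi_p\rangle$. Then

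$$\sum_ia_i=0,\qquad |a_i|\le1,\qquad |a_i-a_j|\le1.\tag{2}$$

We have $H(\xi_n)=h(W)$ and $H(G)=h(Z)$, where

$$W=\frac1{\sqrt n}\sum_iu_ia_i,\qquad Z=\frac c{\sqrt{n-1}}\sum_iN_ia_i.$$

Let $B=\frac1n\sum_ia_ia_i^{\mathsf T}$, a matrix with entries in $[-1,1]$. By (2) and the value of $Eu_iu_j$, the independent centred vectors $W$ and $Z$ have the same covariance matrix,

$$\Sigma=\frac{nc^2}{n-1}B,\qquad\text{so that}\qquad \Sigma=c^2B+\frac1n\Sigma.\tag{3}$$

## 3. Gaussian approximation of weighted sums by Stein's method

The Stein operator of $Z$ is

$$\mathcal Af(x)=\Sigma:\nabla^2f(x)-x\cdot\nabla f(x).$$

For $f\in C^2$ with bounded first and second derivatives, integration by parts in each $N_i$ gives $E\mathcal Af(Z)=0$, whether or not $\Sigma$ is singular. We show that $W$ nearly satisfies the same identity.

**Lemma 1.** *If $f\in C^3(\mathbb R^m)$ has bounded derivatives of orders one to three, then*

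$$\big|E\mathcal Af(W)\big|\le|f|_3\,\frac{E|u_1|^3}{\sqrt n}+|f|_2\Big(E|V-c^2|+\frac{2c^2}{n-1}\Big).$$

*Proof.* Interchanging $u_i$ and $u_j$ changes $W$ by

$$\Delta_{ij}=\frac1{\sqrt n}(u_j-u_i)(a_i-a_j).$$

By exchangeability, $E\,u_i\nabla f(W)=E\,u_j\nabla f(W+\Delta_{ij})$ for all $i,j$. Average over $j$, take the inner product with $a_i/\sqrt n$, and sum over $i$. Since $\sum_ju_j=0$, we may subtract $\nabla f(W)$ on the right, and obtain

$$E\,W\cdot\nabla f(W)=\frac1{n^{3/2}}\sum_{i,j}E\,u_j\,a_i\cdot\big\{\nabla f(W+\Delta_{ij})-\nabla f(W)\big\}.\tag{4}$$

Taylor's formula turns this into

$$E\,W\cdot\nabla f(W)=E\big[T:\nabla^2f(W)\big]+R,\qquad T=\frac1{n^{3/2}}\sum_{i,j}u_j\,a_i\Delta_{ij}^{\mathsf T},\tag{5}$$

where, by (2),

$$|R|\le\frac{|f|_3}{2n^{5/2}}\sum_{i,j}E|u_j|(u_i-u_j)^2=\frac{|f|_3}{2n^{5/2}}\sum_{i,j}E|u_j|(u_i^2+u_j^2)\le|f|_3\frac{E|u_1|^3}{\sqrt n}.\tag{6}$$

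The equality uses $\sum_iu_i=0$, and the last step is Hölder's inequality.

The matrix $T$ can be computed exactly:

$$T=\frac1{n^2}\sum_{i,j}\big(u_j^2-u_iu_j\big)\big(a_ia_i^{\mathsf T}-a_ia_j^{\mathsf T}\big)=VB+\frac1nWW^{\mathsf T}.\tag{7}$$

Indeed, of the four products, $u_j^2a_ia_j^{\mathsf T}$ sums to zero over $i$, and $u_iu_ja_ia_i^{\mathsf T}$ sums to zero over $j$. The other two give the right side.

By (3) and (7),

$$T-\Sigma=(V-c^2)B+\frac1n\big(WW^{\mathsf T}-\Sigma\big).$$

Since $|\Sigma_{pq}|\le E|W_pW_q|\le(\Sigma_{pp}\Sigma_{qq})^{1/2}\le nc^2/(n-1)$, each entry satisfies

$$E|T_{pq}-\Sigma_{pq}|\le E|V-c^2|+\frac{2c^2}{n-1}.$$

Together with (5) and (6), this proves the lemma. □

### 3.1. The general theorem for the bootstrap

**Proposition 1.** *For all weights as in Section 2.1 and all $H\in\mathcal F$,*

$$\big|EH(\xi_n)-EH(G)\big|\le\frac{E|w_1-1|^3}{3\sqrt n}+\frac12E|V-c^2|+\frac{c^2}{n-1}.\tag{8}$$

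*In particular, if the weights are nonnegative, then*

$$\big|EH(\xi_n)-EH(G)\big|\le\frac2{3\sqrt n}E\big(w_1^3+3w_1^2\big)+\frac12\lambda_n.\tag{9}$$

**Remark.** Proposition 6.4 of [6] concerns nonnegative weights and $\nu_i=\delta_{x_i}$, and asserts the bound

$$R_{samp}=\frac1{\sqrt n}\Big\{E\big(w_1^3+3w_1^2\big)+2\big(E(w_1-1)^4\big)^{1/2}\Big\}+3\lambda_n.$$

It follows from (9), whose right side is at most $\frac23R_{samp}$.

*Proof.* For $0\le t\le1$ put

$$W_t=tW+\sqrt{1-t^2}\,Z,\qquad f_t(x)=Eh\big(tx+\sqrt{1-t^2}\,Z\big).$$

Then $|f_t|_2\le t^2$ and $|f_t|_3\le t^3$. As $\nabla h$ is bounded, $Eh(W_t)$ is continuous on $[0,1]$ and may be differentiated under the expectation on $(0,1)$. Integration by parts in $Z$ gives

$$\begin{aligned}\frac d{dt}Eh(W_t)&=E\Big[\Big(W-\frac t{\sqrt{1-t^2}}Z\Big)\cdot\nabla h(W_t)\Big]\\&=E\big[W\cdot\nabla h(W_t)-t\,\Sigma:\nabla^2h(W_t)\big]=-\frac1tE\mathcal Af_t(W).\end{aligned}$$

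Apply Lemma 1 and integrate over $(0,1)$. Since $\int_0^1t^2\,dt=\frac13$ and $\int_0^1t\,dt=\frac12$, we obtain (8).

For nonnegative weights, $E|w_1-1|^3\le Ew_1^3+1\le2Ew_1^3$, because $Ew_1=1$. Also $c^2\le Ew_1^2$, $n-1\ge\sqrt n/2$ and $E|V-c^2|\le\lambda_n$. Substitution in (8) gives (9). □

To see where the saving comes from, symmetrize (4) in $i$ and $j$, as the exchangeable pair method does. In place of $T$ one gets

$$\frac1{4n}\sum_{i,j}\Delta_{ij}\Delta_{ij}^{\mathsf T}=\frac12VB+\frac1{2n}\sum_iu_i^2a_ia_i^{\mathsf T}+\frac1nWW^{\mathsf T}.$$

An expansion of this form appears in [8], where the last term is bounded by second moments, as above. The middle term depends on how the weights are matched to the data, and it is what calls for a variance calculation. It does not occur in (7).

**Multinomial weights.** Draw $I_1,\dots,I_\kappa$ independently and uniformly from $\{1,\dots,n\}$. Let $k_i$ be the number of draws equal to $i$, and put $w_i=nk_i/\kappa$. Then $c^2=(n-1)/\kappa$. Proposition 1 applies, but Lindeberg's replacement argument [7], carried out on the draws, avoids computing any further moments of the weights.

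**Proposition 2.** *For these weights and all $H\in\mathcal F$,*

$$\big|EH(\xi_n)-EH(G)\big|\le\frac{n^{3/2}}{2\kappa^2}.$$

**Remark.** With $\kappa=M$ and $\nu_i=\delta_{x_i}$ this implies Proposition 6.5 of [6], whose bound is a sum of positive terms, one of which is $n^{3/2}/M^2$.

*Proof.* Put $\varepsilon=\sqrt n/\kappa$ and $Y_s=a_{I_s}$. By (2), $W=\varepsilon\sum_sY_s$, and the $Y_s$ are independent and centred with covariance $B$. Let $Y'_1,\dots,Y'_\kappa$ be centred Gaussian vectors with covariance $B$, independent of each other and of the draws. By (3), $\varepsilon\sum_sY'_s$ has the law of $Z$. With $U_s=\varepsilon\big(\sum_{r<s}Y_r+\sum_{r>s}Y'_r\big)$,

$$Eh(W)-Eh(Z)=\sum_{s=1}^{\kappa}E\big[h(U_s+\varepsilon Y_s)-h(U_s+\varepsilon Y'_s)\big].$$

Expand both terms about $U_s$, which is independent of $(Y_s,Y'_s)$. The terms of order at most two cancel in expectation. Each coordinate of $Y_s$ has third absolute moment at most $1$, and each coordinate of $Y'_s$ at most $\sqrt{8/\pi}<2$. By Hölder's inequality and $|h|_3\le1$, the two remainders together contribute at most $(1+2)\varepsilon^3/6$. The total is at most $\kappa\varepsilon^3/2$, as claimed. □

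## 4. Dependency graphs

Since the sample is fixed, Proposition 1 holds however the observations depend on one another. It therefore also contains Proposition 6.6 of [6]. To reflect the dependence in the bootstrap covariance, Holmes and Reinert propose resampling whole neighbourhoods of a dependency graph.

### 4.1. Resampling neighbourhoods

Let $S_1,\dots,S_n\subset\{1,\dots,n\}$ be the neighbourhoods, so that $j\in S_i$ if and only if $i\in S_j$. It does not matter whether $i\in S_i$. As in Assumption A of [6], suppose that every $S_i$ has size $\gamma\ge1$ and that $\kappa=M/\gamma$ is a positive integer.

Draw $\kappa$ indices as above and pool their neighbourhoods. This gives a resample of size $M$, with bootstrap empirical measure

$$\xi_n=\frac{\sqrt n}M\sum_j\Big(\sum_{i\in S_j}k_i-\frac Mn\Big)\delta_{x_j}.\tag{10}$$

Let $G_{dep}$ be a centred Gaussian random measure with

$$\operatorname{Cov}\big(\langle G_{dep},\phi\rangle,\langle G_{dep},\psi\rangle\big)=\frac\gamma{nM}\sum_{j,l}\Big\{\frac{n|S_j\cap S_l|}{\gamma^2}-1\Big\}\phi(x_j)\psi(x_l).\tag{11}$$

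This is (6.34) of [6], with the diagonal terms included in the double sum.

**Proposition 3.** *For the measure (10) and all $H\in\mathcal F$,*

$$\big|EH(\xi_n)-EH(G_{dep})\big|\le\frac{\gamma^2n^{3/2}}{2M^2}.$$

**Remark.** This implies Proposition 6.7 of [6], which assumes $M\le n$ and gives the bound

$$\frac{7\gamma^2n^{3/2}}{M^2}+\frac n{M^{3/2}}\Big\{\frac12+11\sqrt\gamma+4\gamma\Big\}.$$

The number of multinomial trials is printed as $M$ in that statement. We follow the definition of the procedure and the proof in [6], both of which use $\kappa$ trials, as is needed for (10) to be centred.

*Proof.* Take $\nu_i=\gamma^{-1}\sum_{j\in S_i}\delta_{x_j}$. Each $j$ lies in exactly $\gamma$ neighbourhoods, so $\bar\nu=\frac1n\sum_j\delta_{x_j}$, and (10) equals $n^{-1/2}\sum_i(nk_i/\kappa-1)\nu_i$. The indices $j$ and $l$ lie together in exactly $|S_j\cap S_l|$ neighbourhoods, and $c^2/(n-1)=\gamma/M$. Hence (1) is (11), and Proposition 2 with $\kappa=M/\gamma$ gives the bound. □

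With the same $\nu_i$, Proposition 1 covers arbitrary exchangeable weights on the neighbourhoods, such as those of the Bayesian bootstrap.
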